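# Condition-Free Error Bounds and the Exact Worst Case of Parallelized Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

ParallelSGD runs $k$ independent copies of stochastic gradient descent with learning rate $\eta$ and averages their last iterates. Zinkevich, Weimer, Smola and Li bounded its excess risk by $\eta G^2(2+8\sqrt{\kappa/k}+8\kappa/k)$, where $G$ bounds the loss gradients and $\kappa$ is the condition number. For the same algorithm and assumptions, and twice as many steps, we prove the bound $\eta G^2(2/\sqrt k+23\omega)^2$. Here $\omega\le1$ measures how far the risk is from a quadratic near its minimum. For self-concordant risks $\omega=O(G\sqrt\eta)$, however ill-conditioned the problem is.

We also determine the worst case. At stationarity every moment of the excess risk is at most that of a Gamma variable of shape $k$, and this is exact for every moment and every $k$. For convex losses of a given condition number, we find the exact constant in the error that averaging cannot remove.

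## 1 Introduction

When communication is expensive, the cheapest way to use $k$ machines is to let each one learn alone and to average once. Algorithm 1 does this for a risk $c=\frac1m\sum_i c^i$ with regularization constant $\lambda$.

**Algorithm 1** ParallelSGD$(\{c^1,\dots,c^m\},T,\eta,k)$, from [19]

> **for all** $j\in\{1,\dots,k\}$ **in parallel:** set $v_j=0$, and $T$ times draw $i$ uniformly and update $v_j\leftarrow v_j-\eta\nabla c^i(v_j)$.
>
> **return** $v=\frac1k\sum_j v_j$.

The main theorem of [19], their Theorem 12, states that after $T_0=\frac{\ln(k/(\eta\lambda))}{2\eta\lambda}$ steps

$$\mathbf E[c(v)]-\min c\le \eta G^2\Big(2+8\sqrt{\kappa/k}+8\kappa/k\Big).\tag{1}$$

This never falls below $2\eta G^2$, a level that one machine already reaches at stationarity [19, Theorem 49]. So (1) does not say when averaging helps. Three lines of later work bear on this question.

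The first adds regularity. [8] prove a linear speedup for least squares. [18] and [17] treat Lipschitz Hessians. With Hessian constant $\Lambda$ and strong convexity $\mu$, the error that survives averaging in [17] is of order $\Lambda^2\eta^2G^4/\mu^3$, up to logarithms. For high-dimensional data $\mu$ is about $\lambda$, so $\mu^{-3}$ is enormous. [3] expand the stationary bias as $\eta\to0$, and [12] need only two derivatives near the optimum. These results are asymptotic and do not control the remainder uniformly in $\lambda$.

The second shows that some regularity is needed. [6] exhibit the bias caused by a jump in curvature, and [15] prove lower bounds for all methods with few communication rounds. These results give orders of magnitude, not constants. One can also change the algorithm, for instance by giving the server its own data [14]. We leave the algorithm unchanged.

The third studies a single run. [10] prove concentration of the stationary distribution in Euclidean norm, which costs a factor $\kappa$ when converted to risk. The last-iterate bounds of [7, 9] and the exact convex bounds of [2] avoid $\kappa$, but at a constant learning rate this approach pays a factor $\ln T$.

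| Analysis | Extra assumption | Error left as $k\to\infty$ |
|---|---|---|
| [19] | none | $2\eta G^2$ |
| [8] | least squares | $0$ |
| [17] | Lipschitz Hessian | $\tilde O(\Lambda^2\eta^2G^4/\mu^3)$ |
| [12] | $C^2$ near the optimum | $o(1/T)$, no rate |
| **This paper** | **none** | $O(\omega^2\eta G^2)$, with $\omega\le1$ |
| **This paper** | self-concordance with constant $S$ | $O(S^2\eta^2G^4)$ |

Our main tool is a sharp moment bound for the risk under the stationary distribution, with no condition number, dimension or logarithm. It confines each machine to a small sublevel set of the risk, so that only the shape of the risk on that set matters.

## 2 Formalism

This section states the results, and the appendix proves them. The argument has four steps.

- The contraction argument of [19] replaces each machine by a draw from the stationary distribution.
- Testing stationarity against the squared distances to all sublevel sets bounds all moments of the risk.
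- Comparing the risk with a quadratic on those sublevel sets gives the speedup.
- Combining three convexity inequalities gives the exact worst-case bias.

### 2.1 Loss and Contractions

Let $c^i(w)=\frac\lambda2\|w\|^2+f^i(w)$ on $\mathbf R^d$, where $f^i$ is convex with $\beta$-Lipschitz gradient and $\lambda,\beta>0$. Throughout, $\eta\le\eta^*:=1/(\beta+\lambda)$. This includes the linear prediction losses $f^i(w)=L^i(w\cdot x^i)$ of [19]; in a Hilbert space, restrict to the span of the data. Their further assumption $\|\nabla f^i\|\le G$ is used only in statements where $G$ appears.

Let $w^*$ minimize $c$, and put

$$\Delta(w)=c(w)-c(w^*),\qquad H=\|\nabla c\|_{\rm Lip},\qquad\kappa=H/\lambda,\qquad R=\max_i\|\nabla f^i(0)\|/\lambda\le G/\lambda .$$

Let $W$ be the closure of the set of points that one machine can reach.

**Lemma 1** *The set $W$ lies in the ball of radius $R$ and carries a unique stationary distribution $D^*_\eta$. Let $v_\infty$ be the average of $k$ independent draws from $D^*_\eta$. Then $v$ and $v_\infty$ can be coupled so that, with probability one,*

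$$\big|\sqrt{\Delta(v)}-\sqrt{\Delta(v_\infty)}\big|\le\varepsilon_T:=\sqrt{H/2}\;R\,(1-\eta\lambda)^T .$$

This is the contraction argument of [19] in pathwise form. See Appendix A.

### 2.2 Guarantees for the Stationary Distribution

Let $w\sim D^*_\eta$, and let $i$ be uniform and independent of $w$. Let $M>0$ bound all $\|\nabla c^i\|$ on $W$; one may take $M=2G$. Two noise levels govern our bounds:

$$\tau=\frac\eta2\,\mathbf E\|\nabla c^i(w)\|^2\qquad\text{and}\qquad\theta=\frac{\eta M^2}2\ \ge\tau .$$

**Lemma 2** *We have $\mathbf E\nabla c(w)=0$, and $\mathbf E\langle\nabla c(w),w-u\rangle=\tau$ for every fixed $u$. With $\sigma_*^2=\mathbf E\|\nabla c^i(w^*)\|^2$,*

$$\tau\le\frac{\eta G^2}{2(1-\eta\lambda)}\qquad\text{and}\qquad\tau\le\frac{\eta\sigma_*^2}{2\big(1-\sqrt{\eta/(2\eta^*)}\big)^2}.$$

The two identities are known [3, 16]. Appendix A includes a proof. The next result is the core of the paper.

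**Theorem 3** *For every integer $n\ge1$,*

$$\mathbf E\,\Delta(w)^n\le n!\,\theta^n\qquad\text{and}\qquad\mathbf E\,\Delta(v_\infty)^n\le\theta^n\prod_{j=0}^{n-1}\Big(1+\frac jk\Big).$$

This is proven in Appendix B. The case $n=1$ of the first bound is [19, Theorem 49]. The right-hand sides are the moments of an exponential variable and of a Gamma variable of shape $k$, each with mean $\theta$. Gamma-type bounds are known for the potential of a log-concave density [5]. Here the chain is discrete and in general not reversible, and $D^*_\eta$ need not have a density.

### 2.3 Guarantees for the Average

For a positive definite matrix $A$ write $\|u\|_A^2=u^\top Au$. As in self-concordant analysis [1, 11], we measure errors in the norm of the approximating quadratic.

**Definition 4** *The distortion of $c$ at noise level $\theta$ is*

$$\omega=\inf_{A\succ0}\ \sup_{w\ne w^*}\ e^{-\Delta(w)/(8\theta)}\,\min\left\{1,\ \frac{\|\nabla c(w)-A(w-w^*)\|_{A^{-1}}}{\|w-w^*\|_A}\right\}.$$

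The distortion always lies in $[0,1]$ and requires no second derivative. For fixed $\theta$ it is invariant under affine changes of variable.

**Theorem 5** $\ \sqrt{\mathbf E\,\Delta(v_\infty)}\le\sqrt{\tau/(2k)}+16\,\omega\sqrt\theta$.

This is proven in Appendix C. For a quadratic risk it is an equality.

For exact constants we use a global measure. Say that $c$ has *curvature ratio* $\rho$ if, for some $A\succ0$, both $c-\frac12\|\cdot\|_A^2$ and $\frac\rho2\|\cdot\|_A^2-c$ are convex. The value $\rho=\kappa$ is always admissible. For linear prediction with $0<h\le (L^i)''\le h'$, so is $\rho=h'/h$, whatever the data and $\lambda$.

**Theorem 6** *If $c$ has curvature ratio $\rho$ and $q=\rho^{-1/2}$, then $\mathbf E\,\Delta(v_\infty)\le\tau\,\Phi(\rho,k)$, where*

$$\Phi(\rho,k)=\min\left\{\frac1{1+q},\ \ \frac{(1-q)^2}{1+q}+\frac{2-q^2}{2k}\right\}.$$

This is proven in Appendix D by weighting interpolation inequalities, in the manner of performance estimation [13]. Together these results give the *main theorem:*

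**Theorem 7** *For all $\eta\le\eta^*$, $k\ge1$ and $T\ge0$, the output of ParallelSGD satisfies*

$$\sqrt{\mathbf E\,\Delta(v)}\le\min\left\{\sqrt{\frac\tau{2k}}+16\,\omega\sqrt\theta,\ \ \sqrt{\tau\,\Phi(\rho,k)}\right\}+\varepsilon_T,\tag2$$

*where $\rho$ is any curvature ratio of $c$. For every $x>0$, with probability at least $1-e^{-x}$,*

$$\sqrt{\Delta(v)}\le\sqrt\theta\,\big(1+\sqrt{x/k}\big)+\varepsilon_T.\tag3$$

**Corollary 8** *Under the assumptions of [19], take $M=2G$. If $T\ge T_0$, then*

$$\mathbf E\,\Delta(v)\le\eta G^2\Big(2+2\sqrt{\kappa/k}+\frac{\kappa}{2k}\Big).$$

*If $T\ge2T_0$, then*

$$\mathbf E\,\Delta(v)\le\eta G^2\Big(\frac2{\sqrt k}+23\,\omega\Big)^2\qquad\text{and}\qquad\Pr\Big[\Delta(v)>2\eta G^2\big(\tfrac32+\sqrt{x/k}\big)^2\Big]\le e^{-x}.\tag4$$

Both are proven in Appendix H.

### 2.4 Discussion of the Bound

The first part of Corollary 8 implies (1) term by term. Doubling the number of steps removes $\kappa$ and replaces the constant term by one of order $\omega^2$. The following lemma, proven in Appendix E, shows when $\omega$ is small.

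**Lemma 9** *Suppose that, for some $A\succ0$ and $Q>0$,*

$$\|\nabla c(w^*+u)-Au\|_{A^{-1}}\le Q\|u\|_A^2\qquad\text{whenever } Q\|u\|_A\le1.$$

*Then $\omega\le3Q\sqrt\theta$. The hypothesis holds with $A=\nabla^2c(w^*)$ in each of these cases.*

1. *The Hessian is $\Lambda$-Lipschitz and $A\succeq\mu I$. Then $Q=\Lambda/(2\mu^{3/2})$.*
2. *The risk is self-concordant: $|D^3c[u,u,u]|\le2S\,(D^2c[u,u])^{3/2}$. Then $Q=2S$.*
3. *The losses are $L^i(w\cdot x^i)$, each $(L^i)''$ is $\Lambda$-Lipschitz and at least $h>0$ at $w^*\cdot x^i$, and $(\mathbf E_i|u\cdot x^i|^3)^{1/3}\le C(\mathbf E_i|u\cdot x^i|^2)^{1/2}$ for all $u$. Then $Q=\Lambda C^3/(2h^{3/2})$.*

In each case (4) gives

$$\mathbf E\,\Delta(v)=O\big(\eta G^2/k+Q^2\eta^2G^4\big).$$

Case 1 recovers the order in [17]. In cases 2 and 3 the factor $\mu^{-3}$ is gone. Case 3 covers logistic regression with bounded optimal margins and a bounded moment ratio $C$, however small the eigenvalues of the feature covariance are.

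To reach error $\epsilon$, one may therefore take $\eta$ of order $k\epsilon/G^2$, provided that $\eta\le\eta^*$ and $k=O(1/(Q\sqrt\epsilon))$. Each machine then runs

$$T=O\Big(\frac{G^2}{k\lambda\epsilon}\ln\frac{G^2}{\lambda\epsilon}\Big)$$

steps. The speedup is linear, and the limit $1/(Q\sqrt\epsilon)$ on the number of machines involves no condition number.

The tail bound in (4) needs no regularity beyond that of [19]. At confidence $1-\delta$ the error is $O(\eta G^2(1+\ln(1/\delta)/k))$, so the guarantee improves linearly up to $k\approx\ln(1/\delta)$ on every problem. If each machine averages its own iterates, a bound of this shape follows from the suffix-averaging theorem of [7] and Jensen's inequality. Ours holds for the last iterates that Algorithm 1 uses.

## 3 Worst-Case Examples

We now test the bounds against explicit problems. The first family lies within the class of [19].

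**Theorem 10** *Consider one-dimensional linear prediction with two examples.*

1. *For all $n$ and $k$, the supremum of $\mathbf E\,\Delta(v_\infty)^n/\theta^n$ equals $\prod_{j<n}(1+j/k)$. It is approached by problems with $M/G\to1$.*
2. *For every $\omega_0\in(0,1)$ there is a problem with $\omega\le\omega_0$ on which $\mathbf E\,\Delta(v_\infty)\ge\omega_0^2\theta/5$ for all $k$.*

This is proven in Appendix F. Thus Theorem 3 is exact, and the distortion term in Theorem 5 has the right order. Part 2 uses the two-curvature function that also appears in [6, 12].

**Theorem 11** *Fix $\rho>1$ and $k\ge1$. Over problems with $\kappa\le\rho$, the supremum of $\mathbf E\,\Delta(v_\infty)/\tau$ is at least*

$$\frac{(1-q)^2}{1+q}+\frac q{2k}\ \ge\ \frac49\,\Phi(\rho,k).$$

*For $k=1$ the supremum equals $1/(1+q)$.*

This is proven in Appendix G, with convex losses that are not of linear prediction form. Theorem 6 is therefore exact for $k=1$ and as $k\to\infty$. Going from one machine to infinitely many multiplies the worst-case stationary error, in units of $\tau$, by exactly $(1-1/\sqrt\kappa)^2$.

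## 4 Conclusion

The stationary error of ParallelSGD is controlled by the noise level, the number of machines and the distortion of the risk near its minimum. Poor conditioning alone does not limit the benefit of averaging, although it still lengthens the time needed to forget the starting point. Without regularity, the worst-case moments are those of a Gamma variable, so averaging improves the confidence but not the mean. For finite $\rho$, two constants remain open: the exact one for $1<k<\infty$, and the exact one within linear prediction.

## A Proofs of Lemmas 1 and 2

We use a standard fact [11, Theorem 2.1.5]. If $h$ is convex with $\gamma$-Lipschitz gradient, then

$$h(x)\le h(x')+\langle\nabla h(x),x-x'\rangle-\frac1{2\gamma}\|\nabla h(x)-\nabla h(x')\|^2.\tag5$$

Adding the same inequality with $x$ and $x'$ exchanged gives

$$\|\nabla h(x)-\nabla h(x')\|^2\le\gamma\,\langle\nabla h(x)-\nabla h(x'),x-x'\rangle.\tag6$$

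**Proof of Lemma 1** The update is $\phi^i(w)=(1-\eta\lambda)(w-\eta'\nabla f^i(w))$ with $\eta'=\eta/(1-\eta\lambda)\le1/\beta$. By (6), $\phi^i$ is a contraction with constant $1-\eta\lambda$. Since $\|\phi^i(0)\|\le\eta\lambda R$, the ball of radius $R$ is invariant and contains $W$.

The set $W$ is compact and invariant. Using the same index in two chains shows that one step contracts the Wasserstein metric on distributions over $W$. Banach's theorem gives $D^*_\eta$.

Pair each machine with a chain that starts from an independent draw of $D^*_\eta$ and uses the same indices. Then $\|v-v_\infty\|\le R(1-\eta\lambda)^T$. Finally, $\|\nabla c\|^2\le2H\Delta$ and smoothness give

$$\Delta(y)\le\big(\sqrt{\Delta(x)}+\sqrt{H/2}\,\|y-x\|\big)^2$$

for all $x,y$. ∎

**Proof of Lemma 2** The point $w^+=w-\eta\nabla c^i(w)$ has the same distribution as $w$. The two identities follow from $\mathbf Ew^+=\mathbf Ew$ and $\mathbf E\|w^+-u\|^2=\mathbf E\|w-u\|^2$. Next,

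$$2\tau/\eta=\mathbf E\|\nabla f^i(w)\|^2+2\lambda\,\mathbf E\langle\nabla c(w),w\rangle-\lambda^2\mathbf E\|w\|^2\le G^2+2\lambda\tau,$$

which is the first bound. By (6), $\mathbf E\|\nabla c^i(w)-\nabla c^i(w^*)\|^2\le\tau/\eta^*$. Hence $\sqrt{2\tau/\eta}\le\sigma_*+\sqrt{\tau/\eta^*}$, which is the second. ∎

## B Proof of Theorem 3: Moments of the Risk

For $a\ge0$ let $K_a=\{\Delta\le a\}$, and let $\Pi_a$ be the Euclidean projection onto $K_a$. By convexity, for every $x$,

$$\langle\nabla c(x),x-\Pi_ax\rangle\ge(\Delta(x)-a)_+.\tag7$$

Let $w\sim D^*_\eta$, let $s=-\eta\nabla c^i(w)$ be its next step, and let $U$ be independent with density $2(1-u)$ on $[0,1]$. Put $Y=\Delta(w+Us)$.

**Lemma 12** *For every $a\ge0$,*

$$\mathbf E\langle\nabla c(w),w-\Pi_aw\rangle\le\theta\Pr[Y>a].$$

*For every convex nondecreasing $\chi$ on $[0,\infty)$, $\ \mathbf E\chi(Y)\le\mathbf E\chi(\Delta(w))$.*

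**Proof** The function $\psi(x)=\frac12\|x-\Pi_ax\|^2$ has gradient $x-\Pi_ax$. This gradient is 1-Lipschitz and vanishes on $K_a$. So $p(u)=\langle\nabla\psi(w+us),s\rangle$ is Lipschitz with constant $\|s\|^2\le\eta^2M^2$, and it vanishes on the interval where $w+us\in K_a$. Therefore

$$\begin{aligned}\psi(w+s)-\psi(w)&=p(0)+\int_0^1(1-u)\,p'(u)\,du\\&\le p(0)+\eta^2M^2\int_0^1(1-u)\,\mathbf 1\{\Delta(w+us)>a\}\,du.\end{aligned}$$

The left side has mean zero by stationarity, and $\mathbf Ep(0)=-\eta\,\mathbf E\langle\nabla c(w),w-\Pi_aw\rangle$. This proves the first claim.

The function $\chi\circ\Delta$ is convex, so $\chi(Y)\le(1-U)\chi(\Delta(w))+U\chi(\Delta(w+s))$. Both $w$ and $w+s$ have distribution $D^*_\eta$ and are independent of $U$. This proves the second claim. ∎

**Proof of Theorem 3** By (7) and Lemma 12,

$$\mathbf E(\Delta(w)-a)_+\le\theta\Pr[Y>a].$$

Taking $a=0$ gives $\mathbf E\Delta(w)\le\theta$. For $n\ge2$, multiply by $n(n-1)a^{n-2}$ and integrate over $a>0$:

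$$\mathbf E\Delta(w)^n\le n\theta\,\mathbf EY^{n-1}\le n\theta\,\mathbf E\Delta(w)^{n-1}.$$

Induction gives the first bound.

By convexity, $\Delta(v_\infty)\le\frac1k\sum_j\Delta(w_j)$ with independent $w_j\sim D^*_\eta$. Expand the $n$th power. By the first bound, the expectation of each term can only increase if the $\Delta(w_j)$ are replaced by independent exponential variables of mean $\theta$. Their average is a Gamma variable with $n$th moment $\theta^n\prod_{j<n}(1+j/k)$. ∎

## C Proof of Theorem 5: Comparison with a Quadratic

Translate so that $w^*=0$. Replacing $c^i$ by $c^i/\theta$ and $\eta$ by $\eta\theta$ changes neither the chain nor the distortion, so assume $\theta=1$.

Fix $A$, and write $|\cdot|=\|\cdot\|_A$ and $|\cdot|_*=\|\cdot\|_{A^{-1}}$. It suffices to prove the bound when $\omega$ is any positive number at least the supremum in Definition 4. If $\omega\ge1/16$, it follows from $\mathbf E\Delta(v_\infty)\le1$. So let $\omega<1/16$, and set

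$$b=8\ln\frac1{4\omega}>11,\qquad \xi(x)=\omega e^{\Delta(x)/8}.$$

**Step 1: geometry.** On $K_b$ we have $\xi\le\frac14$, and hence $|\nabla c(x)-Ax|_*\le\xi(x)|x|$. The risk is nondecreasing along the segment from $0$ to $x$. Integrating along this segment gives, for $x\in K_b$,

$$\big|2\Delta(x)-|x|^2\big|\le\xi(x)|x|^2,\qquad\text{so}\qquad\tfrac85\Delta(x)\le|x|^2\le\tfrac83\Delta(x).\tag8$$

If $x\notin K_b$, write $x=tx'$ with $\Delta(x')=b$ and $t>1$. Convexity gives $t\le\Delta(x)/b$, so

$$|x|^2\le\frac{8\Delta(x)^2}{3b}.\tag9$$

**Step 2: integrals.** Let $x$ be either $w\sim D^*_\eta$ or $v_\infty$. In both cases Theorem 3 gives $\mathbf E\Delta(x)^n\le n!$. Summing power series,

$$\mathbf Ee^{\Delta(x)/2}\le2,\qquad\mathbf E\big[\Delta(x)e^{\Delta(x)/4}\big]\le\tfrac{16}9,\qquad\mathbf E\big[\Delta(x)^2e^{\Delta(x)/2}\big]\le16.$$

In particular,

$$\mathbf E[\Delta(x)^2;\,x\notin K_b]\le16e^{-b/2}=16(4\omega)^4\le16\omega^2.$$

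Together with (8), (9) and $b>11$, these bounds give

$$\begin{aligned}\mathbf E[\xi(x)^2|x|^2;\,x\in K_b]&\le(2.2\,\omega)^2,\\ \mathbf E[|x|^2;\,x\notin K_b]&\le(2\omega)^2,\\ \mathbf E[\Delta(x);\,x\notin K_b]&\le(1.3\,\omega)^2.\end{aligned}\tag{10}$$

**Step 3: the gradient outside $K_b$.** Let $g=\nabla c(w)$. Bounding $|g|_*$ by smoothness would introduce the condition number, so we use Lemma 12 instead.

Put $r=\sqrt{8b/5}>4$. By (8), $K_b$ contains $\{|x|\le r\}$, and $K_{b/4}$ lies in $\{|x|\le2r/3\}$. If $w\notin K_b$, convexity gives $\langle g,w-x\rangle\ge0$ for all $x\in K_b$. Hence $\langle g,w\rangle\ge r|g|_*$, and

$$\langle g,w-\Pi_{b/4}w\rangle\ge\tfrac r3\,|g|_* .$$

By (7) the left side is nonnegative for every $w$. Lemma 12 and Markov's inequality now yield

$$\mathbf E[|g|_*;\,w\notin K_b]\le\tfrac3r\Pr[Y>b/4]\le\tfrac34\,e^{-b/8}\,\mathbf Ee^{Y/2}\le6\omega.\tag{11}$$

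**Step 4: mean and variance.** Since $\mathbf Eg=0$, we have $|\mathbf Ew|=|\mathbf E(Aw-g)|_*$. Splitting according to whether $w\in K_b$ and using (10) and (11),

$$|\mathbf Ew|\le2.2\,\omega+2\omega+6\omega=10.2\,\omega.$$

Let $N^2=\mathbf E|w|^2$. On $K_b$ we have $|w|^2\le\langle g,w\rangle+\xi(w)|w|^2$. Also $\langle g,w\rangle\ge0$ everywhere, and its mean is $\tau$. By Cauchy–Schwarz and (10),

$$N^2\le\tau+2.2\,\omega N+4\omega^2,$$

so $N\le\sqrt\tau+4.2\,\omega$. By independence of the machines,

$$\sqrt{\mathbf E|v_\infty|^2}\le|\mathbf Ew|+N/\sqrt k\le\sqrt{\tau/k}+14.4\,\omega.$$

**Step 5: the risk.** On $K_b$, (8) gives $\sqrt{2\Delta(x)}\le|x|+\frac12\xi(x)|x|$. By Minkowski's inequality and (10),

$$\sqrt{\mathbf E\Delta(v_\infty)}\le\frac{\sqrt{\tau/k}+14.4\,\omega+1.1\,\omega}{\sqrt2}+1.3\,\omega\le\sqrt{\frac\tau{2k}}+16\,\omega.\qquad∎$$

## D Proof of Theorem 6: The Worst-Case Bias

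We use only the two identities of Lemma 2, which are preserved by affine changes of variable. So assume $A=I$ and $w^*=0$. By continuity in $\rho$, assume $\gamma:=\rho-1=(1-q^2)/q^2>0$.

The function $h=\Delta-\frac12\|\cdot\|^2$ is convex with $\gamma$-Lipschitz gradient, and $h$ and $\nabla h$ vanish at $0$. Let $w_1,\dots,w_k$ be the independent stationary draws. Put $z_j=\nabla h(w_j)/\gamma$, let $\bar z$ be their average, and put $y=\nabla h(v_\infty)/\gamma$.

Applying (5) to the pairs $(w_j,0)$ and $(v_\infty,0)$ gives

$$h(w_j)\le\gamma\langle z_j,w_j\rangle-\tfrac\gamma2\|z_j\|^2,\tag{12}$$

$$h(v_\infty)\le\gamma\langle y,v_\infty\rangle-\tfrac\gamma2\|y\|^2.\tag{13}$$

Since $\nabla c(w_j)=w_j+\gamma z_j$, inequality (12) can be rewritten as

$$\Delta(w_j)\le\frac{\langle\nabla c(w_j),w_j\rangle}{1+q}-\frac\gamma2\Big\|z_j-\frac{q\,w_j}{1+q}\Big\|^2.$$

Lemma 2 and Jensen's inequality give the first bound, $\mathbf E\Delta(v_\infty)\le\tau/(1+q)$.

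Next apply (5) to $(v_\infty,w_j)$, insert (12), and average over $j$:

$$h(v_\infty)\le\frac\gamma k\sum_j\langle z_j,w_j-z_j\rangle+\gamma\langle y,\bar z\rangle-\frac\gamma2\|y\|^2.\tag{14}$$

Add $q$ times (13) to $1-q$ times (14), and maximize over $y$:

$$\Delta(v_\infty)\le\frac12\|v_\infty\|^2+\frac{(1-q)\gamma}k\sum_j\langle z_j,w_j-z_j\rangle+\frac\gamma2\|qv_\infty+(1-q)\bar z\|^2.$$

Take expectations, and split each vector into its mean and its centered part. Lemma 2 gives $\mathbf Ez_1=-\mathbf Ew_1/\gamma$. The means therefore contribute $\|\mathbf Ew_1\|^2$ times

$$\frac12-(1-q)\Big(1+\frac1\gamma\Big)+\frac\gamma2\Big(q-\frac{1-q}\gamma\Big)^2=\frac12-\frac1{1+q}+\frac{1-q}{2(1+q)}=0.$$

With $r=w_1-\mathbf Ew_1$ and $s=z_1-\mathbf Ez_1$, what remains is

$$\mathbf E\Delta(v_\infty)\le(1-q)\gamma\,\mathbf E\langle s,r-s\rangle+\frac1{2k}\mathbf E\big[\|r\|^2+\gamma\|qr+(1-q)s\|^2\big].\tag{15}$$

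Lemma 2 also gives $\tau=\mathbf E[\|r\|^2+\gamma\langle r,s\rangle]$. The identity

$$\gamma\langle s,r-s\rangle=\frac{1-q}{1+q}\big(\|r\|^2+\gamma\langle r,s\rangle\big)-\gamma\Big\|s-\frac{qr}{1+q}\Big\|^2$$

bounds the first term of (15) by $\tau(1-q)^2/(1+q)$.

Applying (6) to two independent draws gives $\mathbf E\|s\|^2\le\mathbf E\langle r,s\rangle$. So the last expectation in (15) is at most

$$(2-q^2)\,\mathbf E\|r\|^2+(1-q^2)\gamma\,\mathbf E\langle r,s\rangle\le(2-q^2)\tau.\qquad∎$$

## E Proof of Lemma 9: Bounding the Distortion

Let $w=w^*+u$. If $Q\|u\|_A\le1$, integrating the hypothesis along the segment gives

$$\Delta(w)\ge\tfrac12\|u\|_A^2-\tfrac Q3\|u\|_A^3\ge\tfrac16\|u\|_A^2.$$

If $Q\|u\|_A>1$, then $\Delta(w)\ge1/(6Q^2)$, because $\Delta$ increases along rays from $w^*$. In both cases the minimum in Definition 4 is at most $Q\sqrt{6\Delta(w)}$. Hence

$$\omega\le\sup_{a\ge0}Q\sqrt{6a}\,e^{-a/(8\theta)}=Q\sqrt{24\theta/e}\le3Q\sqrt\theta.$$

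Case 1 follows from Taylor's bound $\|\nabla c(w)-Au\|\le\frac\Lambda2\|u\|^2$.

In case 2, put $r=S\|u\|_A\le\frac12$. By [11, Theorem 4.1.6], for $t\in[0,1]$,

$$(1-tr)^2A\preceq\nabla^2c(w^*+tu)\preceq(1-tr)^{-2}A.$$

Integrating over $t$ gives $\|\nabla c(w)-Au\|_{A^{-1}}\le\frac r{1-r}\|u\|_A\le2S\|u\|_A^2$.

In case 3, $\|z\|_A^2\ge h\,\mathbf E_i(z\cdot x^i)^2$ for every $z$. Taylor's bound and Hölder's inequality give

$$\langle\nabla c(w)-Au,z\rangle\le\frac\Lambda2\,\mathbf E_i\big[(u\cdot x^i)^2|z\cdot x^i|\big]\le\frac{\Lambda C^3}{2h^{3/2}}\|u\|_A^2\|z\|_A.\qquad∎$$

## F Proof of Theorem 10: One-Dimensional Examples

**Construction.** Fix a $\lambda$-strongly convex $V:\mathbf R\to\mathbf R$ with Lipschitz derivative and $V(0)=V'(0)=0$. Put $\sigma=\sqrt{2/\eta}$ and $K=\eta^{-1/4}$. Let $\chi$ be the smoothed hinge with $\chi(0)=0$ and $\chi'(z)=\min\{1,z_+\}$. The two losses are

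$$f^\pm(w)=\tilde V(w)+\sigma\chi(K\pm w),$$

where $\tilde V$ equals $V-\frac\lambda2w^2$ on $[-K,K]$ and is continued linearly outside. They are convex, nonnegative and Lipschitz. Since $\beta=O(\eta^{-1/2})$, we have $\eta\le\eta^*$ for small $\eta$.

Both update maps are nondecreasing, and neither moves $K$ or $-K$ outward. Hence $W\subseteq[-K,K]$, and we may take both $M$ and $G$ equal to $\sigma+O(K)$. As $\eta\to0$ we get $\theta\to1$ and $M/G\to1$. Moreover $w^*=0$, $\Delta\ge V$ on $[-K,K]$, and $(c^\pm)'=V'\pm\sigma$ on $[-K+1,K-1]$.

**The limit $\eta\to0$.** The family $D^*_\eta$ is tight, because $\frac\lambda2\mathbf Ew^2\le\theta$. For a smooth compactly supported $\varphi$, stationarity and Taylor's formula give

$$0=\eta^{-1}\mathbf E[\varphi(w^+)-\varphi(w)]=\mathbf E[\varphi''(w)-V'(w)\varphi'(w)]+o(1).$$

So every weak limit $\nu$ satisfies $\nu'+V'\nu=C_0$ in the sense of distributions, for some constant $C_0$. Thus $\nu$ has a density $p$ with $(e^Vp)'=C_0e^V$. The integral of $e^V$ diverges at both ends, so $p\ge0$ forces $C_0=0$. Therefore $D^*_\eta$ converges weakly to the density proportional to $e^{-V}$.

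**Part 1.** Let $\bar X$ be the average of $k$ independent draws from this density. Weak convergence and $\Delta\ge V\ge0$ give

$$\liminf_{\eta\to0}\mathbf E\Delta(v_\infty)^n\ge\mathbf EV(\bar X)^n.$$

Take $\lambda=1/N$ and

$$V(w)=\frac{w^2}{2N}+\begin{cases}Nw^2/2,&w\le1/N,\\ w-1/(2N),&w>1/N.\end{cases}$$

As $N\to\infty$, dominated convergence shows that the density tends in $L^1$ to the standard exponential density. Also $V(w)\ge(w-\frac1{2N})_+$. Hence the lower limit of $\mathbf EV(\bar X)^n$ is at least $\prod_{j<n}(1+j/k)$. Theorem 3 gives the matching upper bound.

**Part 2.** Choose $\rho$ with $(\rho-1)/(\rho+1)=\omega_0$, and put $q=\rho^{-1/2}$. Take $\lambda=1$, with $V(w)=w^2/2$ for $w\le0$ and $V(w)=\rho w^2/2$ for $w>0$.

With $A=(1+\rho)/2$, the ratio in Definition 4 equals $\omega_0$ for $|w|\le K-1$. Elsewhere the exponential weight tends to zero uniformly. So $\omega\le\omega_0$ for small $\eta$.

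The limiting density has mean $-(1-q)\sqrt{2/\pi}$, and $\mathbf Ew$ converges to this value because second moments are bounded. By Jensen's inequality, for every $k$,

$$\mathbf E\Delta(v_\infty)\ge V(\mathbf Ew)\longrightarrow(1-q)^2/\pi.$$

Finally, $\omega_0=(1-q)\frac{1+q}{1+q^2}\le\frac54(1-q)$ and $\frac{25}{16}\pi<5$. ∎

## G Proof of Theorem 11: High-Dimensional Examples

We use a smoothed support function, a type of worst case familiar from deterministic optimization [4].

**Construction.** Let $\lambda=1$, $\gamma=\rho-1$, $s=\sqrt\rho-1$ and $b\in[0,1-q]$. In $\mathbf R\times\mathbf R^d$, let $P$ be the convex hull of the point $(sb,0)$ and the disc $\{(-b,u):\|u\|\le s\}$. Define

$$h(w)=\max_{p\in P}\Big(\langle p,w\rangle-\frac{\|p\|^2}{2\gamma}\Big),\qquad c(w)=\frac12\|w\|^2+h(w).$$

The gradient $\nabla h(w)$ is the projection of $\gamma w$ onto $P$, so it is $\gamma$-Lipschitz and $\kappa\le\rho$. Since $0\in P$, we have $w^*=0$ and $\Delta=c$. By rotational symmetry, $c(a,u)=F(a,\|u\|)$, where $F$ is the function $c$ for $d=1$.

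Let $e$ be a unit vector. We claim that the projection of $\gamma(b,e)$ onto $P$ is $p=(-b,se)$. The residual is $\gamma(b,e)-p=(\rho b,\sqrt\rho\,se)$. Its inner product with $p'-p$ is nonpositive for every $p'$ in the disc. For $p'=(sb,0)$ it equals $\sqrt\rho\,(\rho b^2-s^2)\le0$. This proves the claim, and so

$$\nabla F(b,1)=(0,\sqrt\rho).\tag{16}$$

Take $\eta\le1/\rho$ and $\sigma^2=2\sqrt\rho/\eta-\rho$. The $2d$ losses are $h(a,u)\pm\sigma u_j$ for $j=1,\dots,d$. We may take $G=\sigma+\max_{p\in P}\|p\|$. By Lemma 2, $\tau\le\sqrt\rho+o(1)$ as $\eta\to0$, uniformly in $d$.

**Dynamics.** Fix $\eta$ and $T$. As $d\to\infty$, with probability tending to one, the $kT$ sampled coordinates are distinct. On this event each noise vector is orthogonal to the result of the corresponding gradient step on $c$. The pair $(a_t,r_t)=(a_t,\|u_t\|)$ then follows the same deterministic recursion on every machine: a gradient step on $F$, followed by $r\mapsto\sqrt{r^2+\eta^2\sigma^2}$.

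This map is a contraction with constant $1-\eta$. By (16) and the choice of $\sigma$, its fixed point is $(b,1)$. The vectors $u_T$ of different machines are orthogonal, so $\Delta(v)=F(a_T,r_T/\sqrt k)$. The quantity $\varepsilon_T$ of Lemma 1 tends to zero uniformly in $d$. Letting $d\to\infty$ and then $T\to\infty$ gives

$$\liminf_{d\to\infty}\mathbf E\Delta(v_\infty)\ge F(b,1/\sqrt k).$$

**Values.** Note that $\frac12+s-\frac{s^2}{2\gamma}=\frac{\sqrt\rho}{1+q}$. For $k=1$ take $b=0$. Then $F(0,1)=\sqrt\rho/(1+q)$, which matches Theorem 6 as $\eta\to0$.

For general $k$ take $b=1-q$, and insert $p=(sb,0)$ into the definition of $h$:

$$F(b,1/\sqrt k)\ge\frac{\sqrt\rho\,b^2}{1+q}+\frac1{2k}=\sqrt\rho\,\Big(\frac{(1-q)^2}{1+q}+\frac q{2k}\Big).$$

Letting $\eta\to0$ gives the stated lower bound.

To compare it with $\Phi$, let $\Phi_1$ and $\Phi_2$ be the two terms in the definition of $\Phi$, and put $\alpha=q/(2-q^2)\le1$. The lower bound equals $(1-\alpha)(1-q)^2\Phi_1+\alpha\Phi_2$. The two coefficients sum to

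$$(1-q)^2+q^2\,\frac{2-q}{2-q^2}\ \ge\ (1-q)^2+\frac45q^2\ \ge\ \frac49.\qquad∎$$

## H Putting it all Together

**Proof of Theorem 7** Inequality (2) follows from Lemma 1, Minkowski's inequality, and Theorems 5 and 6.

By Theorem 3, $\mathbf Ee^{t\Delta(v_\infty)}\le(1-t\theta/k)^{-k}$ for $0\le t<k/\theta$. For $y>0$, Markov's inequality with $t=ky/(\theta(1+y))$ gives

$$\Pr[\Delta(v_\infty)>\theta(1+y)]\le e^{-k(y-\ln(1+y))}.$$

Put $z=x/k$ and $y=\sqrt{2z}+z$. Then $1+y\le e^{\sqrt{2z}}$, so the right side is at most $e^{-x}$. Also $1+y\le(1+\sqrt z)^2$. Lemma 1 now gives (3). ∎

**Proof of Corollary 8** We have $\tau\le\theta=2\eta G^2$, $\Phi\le1$, $R\le G/\lambda$ and $(1-\eta\lambda)^{2T_0}\le\eta\lambda/k$.

For $T\ge T_0$ this gives $\varepsilon_T^2\le\eta G^2\kappa/(2k)$. The second term of the minimum in (2) yields

$$\mathbf E\Delta(v)\le\eta G^2\big(\sqrt2+\sqrt{\kappa/(2k)}\big)^2,$$

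which is the first claim.

For $T\ge2T_0$, since $\eta H\le1$, we have $\varepsilon_T^2\le\eta G^2/(2k^2)$. Substitute this into (3) and into the first term of the minimum in (2). Since $1+1/\sqrt2<2$ and $16\sqrt2<23$, we obtain (4). ∎
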